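# A Dichotomy for String Re-writing Kernels with Phrase Wildcards

Claude

*Autonomous unpublished manuscript*

## Abstract

A string re-writing kernel compares two pairs of strings through the re-writing rules that match both. The known efficient instances restrict each wildcard to one word. In this paper, we study bijective rules of any length whose wildcards stand for arbitrary phrases, over an unbounded vocabulary. The permitted reorderings form a permutation class, given by finitely many forbidden patterns or, more generally, in monadic second-order logic. We show that the treewidth of the class decides whether the kernel is tractable. If it is bounded, the kernel has a fully polynomial randomized approximation scheme, although exact evaluation is #P-hard even without reordering. If it is unbounded, testing whether one rule matches one pair is W[1]-hard, and the kernel has no such scheme unless W[1] has randomized fixed-parameter algorithms.

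## 1 Introduction

Paraphrase and textual entailment can both be described by re-writing rules, such as

$$x \text{ wrote } y \;\to\; y \text{ was written by } x .$$

Bu, Li and Zhu (2012) proposed to use every rule that applies to a sentence pair as a feature of that pair. They called the resulting inner product a string re-writing kernel (SRK). To obtain an efficient instance, kb-SRK, they fixed the length of the rules and let each wildcard replace a single word. In the rule above, however, $x$ and $y$ should range over phrases.

The question is how much of the intended feature space can be used in polynomial time. We keep the bijective alignments of kb-SRK and remove both restrictions. What remains to be chosen is the class $\mathcal C$ of permutations by which a rule may reorder its phrases. For every class definable in monadic second-order logic, and an unbounded vocabulary, Theorem 1 gives the following answer.

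- If $\mathcal C$ has bounded treewidth, the kernel can be approximated to any relative error in randomized polynomial time. Its convolution version can be computed exactly. This covers the ITG and IBM constraints of machine translation.
- If $\mathcal C$ has unbounded treewidth, both tasks are intractable under standard assumptions of parameterized complexity. Even evaluating a single rule is W[1]-hard.

The main difficulty is the lower bound. A reduction normally surrounds its choices with wildcards that absorb the unchosen text. Here each wildcard must reappear in the target, at a place dictated by an arbitrary class. We show that text can be absorbed consistently along closed trails in an Eulerian digraph associated with the permutation. A grid theorem for such digraphs then supplies enough trails in every class of unbounded treewidth.

## 2 Related Work

Kernels over re-writing rules with variables were developed for trees by Moschitti and Zanzotto (2007) and for strings by Bu et al. (2012). Gleize and Grau (2015) added types to the single-word wildcards of kb-SRK. Gärtner et al. (2003) showed that expressive graph kernels are hard to compute. We know of no earlier classification for re-writing kernels.

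Matching a rule is a case of matching patterns with variables. Reidenbach and Schmid (2014) proved that bounded treewidth suffices for polynomial-time matching. For general patterns it is not necessary (Day et al., 2018). We show that it is necessary for the rule sets considered here, unless FPT = W[1]. The closest lower bound is that of Bulteau et al. (2021), who proved W[1]-hardness for two equations without a repeated variable in either. Their reduction chooses its own permutation. We borrow from it the idea of letting variables absorb the text before and after a selected item.

The treewidth of a permutation was studied by Ahal and Rabinovich (2008). Jelínek and Kynčl (2017) asked whether it characterizes the tractable classes for permutation pattern matching, a different problem. The cost of reordering in synchronous parsing was analysed by Satta and Peserico (2005) and Gildea (2011). Our lower bound follows Grohe (2007) in deriving hardness from a grid theorem. Our algorithm combines the tree-automaton method of Courcelle (1990) with the counting algorithm of Arenas et al. (2021).

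## 3 String Re-writing Kernel

We say "string" and "character" for sentence and word. The character set $\Sigma$ is infinite, and characters are encoded as integers.

A *bijective rule* $r=(\beta_s,\beta_t)$ consists of two nonempty patterns made of characters, called *constants*, and *wildcards*. Each wildcard occurs exactly once in each pattern. Let $m(r)$ be the number of wildcards. The rule *matches* $(s,t)$ if substituting a nonempty string for each wildcard turns $(\beta_s,\beta_t)$ into $(s,t)$.

Let $n_r(s,t)$ be the number of pairs of substrings of $s$ and $t$, counted by position, that $r$ matches. Fix a rational $\lambda\in(0,1]$. For a rule set $R$, the kernel of Bu et al. (2012) with wildcard domain $\Sigma^+$ is

$$K((s_1,t_1),(s_2,t_2))=\sum_{r\in R}\lambda^{2m(r)}\,n_r(s_1,t_1)\,n_r(s_2,t_2). \tag{1}$$

A rule may match the same pair by several substitutions. Counting all of them in $n_r$, in the manner of Haussler (1999), gives the *convolution version* $K^{\rm conv}$. For single-character wildcards the two ways of counting coincide.

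Let $\bar K$ be the sum of $\lambda^{2m(r)}$ over the rules $r\in R$ that match both pairs in full. Then

$$K((s_1,t_1),(s_2,t_2))=\sum \bar K((s_1',t_1'),(s_2',t_2')), \tag{2}$$

where each primed string ranges over the nonempty substrings of the unprimed one, counted by position.

**Lemma 1.** *On strings of length at least two, $\bar K$ is a signed sum of $256$ values of $K$, taken on substrings of its arguments. The same holds for the convolution versions.*

*Proof.* If $F(s)$ is the sum of $H$ over the substrings of $s$, then $H(aub)=F(aub)-F(au)-F(ub)+F(u)$ for characters $a,b$. Apply this to each of the four arguments in Eq. (2). ∎

## 4 Phrase Bijective String Re-writing Kernel

### 4.1 Definition

A *permutation* is a finite set of points with two linear orders, the *source order* and the *target order*. The wildcards of a rule $r$ form a permutation $\pi(r)$. A *class* is a nonempty set of permutations closed under deleting points. It is *definable* if membership is expressed by a monadic second-order (MSO) sentence about the two orders. Every class given by finitely many forbidden subpermutations is definable.

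Let $R(\mathcal C)$ consist of all bijective rules $r$ with $\pi(r)\in\mathcal C$. We write $K_{\mathcal C}$, $K^{\rm conv}_{\mathcal C}$ and $\bar K_{\mathcal C}$ for its kernels.

The *order digraph* $G_\pi$ has as vertices the points of $\pi$ and an extra *root*. Its *source arcs* form a cycle that starts at the root and visits the points in increasing source order. Its *target arcs* form a cycle that starts at the root and visits them in **decreasing** target order. Every vertex thus has one incoming and one outgoing arc of each type. The *treewidth* of $\pi$ is that of the undirected graph underlying $G_\pi$.

An *interval* of a set $X$ of points is a maximal run of points of $X$ that are consecutive in one of the two orders. Let $\delta(X)$ count the arcs with exactly one end in $X$. This is twice the total number of intervals of $X$. If permutations can be split recursively into sets of bounded $\delta$, their treewidth is bounded.

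**Example 1.** The *monotone* class, in which the two orders agree, has bounded treewidth. So does the ITG class (Wu, 1997), which forbids 2413 and 3142: its members split recursively into sets with one interval in each order.

**Example 2.** Under the IBM constraint (see Zens and Ney, 2003), the next target phrase is one of the first $d$ unused source phrases. For fixed $d$ this class is definable. Its treewidth is bounded, since each target prefix has at most $d$ source intervals.

**Example 3.** The class that forbids 321 allows two interleaved monotone sequences. Its treewidth is unbounded (see Berendsohn et al., 2021).

An *FPRAS* returns a value within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

**Theorem 1.** *Let $\mathcal C$ be a definable class.*

*(a) Suppose $\mathcal C$ has bounded treewidth. Then rules of $R(\mathcal C)$ can be matched in polynomial time, $K^{\rm conv}_{\mathcal C}$ can be computed in polynomial time, and $K_{\mathcal C}$ has an FPRAS.*

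*(b) Suppose $\mathcal C$ has unbounded treewidth. Then matching a rule of $R(\mathcal C)$ is W[1]-hard, with the length of the rule as parameter. The kernel $K^{\rm conv}_{\mathcal C}$ cannot be computed in polynomial time unless FPT = W[1]. The kernel $K_{\mathcal C}$ has no FPRAS unless every problem in W[1] has a randomized fixed-parameter algorithm.*

We prove (a) in this section and (b) in Section 5.

### 4.2 Algorithm for Computing Kernel

Assume that all members of $\mathcal C$ have treewidth at most $w$, and put $B=12(w+1)$. A rule can have many decompositions and many substitutions, but $\bar K_{\mathcal C}$ must count it once. We remove the first ambiguity by a canonical code and the second by approximate counting.

#### 4.2.1 Transformation of Problem

The following is a form of the separator argument of Robertson and Seymour (1986).

**Lemma 2.** *In a permutation of treewidth at most $w$, every set $X$ with $|X|\ge2$ and $\delta(X)\le B$ splits into nonempty sets $X_1,X_2$ with $\delta(X_1),\delta(X_2)\le B$.*

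*Proof.* If $\delta(X)\le B-4$, split off one point. Otherwise $\delta(X)>8$. Give each point of $X$ a weight equal to the number of arcs joining it to vertices outside $X$, and give the other vertices weight zero. Each weight is at most $4<\delta(X)/2$.

By the treewidth bound, there is a set $S$ of at most $w+1$ vertices such that each component of $G_\pi-S$ has weight at most $\delta(X)/2$. These components and the single vertices of $S$ can therefore be put in two groups, each of weight at most $2\delta(X)/3$. Let $X_i$ be the part of $X$ in group $i$. It has positive weight, so it is nonempty. Every arc between the groups meets $S$, and hence $\delta(X_i)\le 2B/3+4(w+1)=B$. ∎

Among these splits, call *canonical* the one for which the characteristic vector of $X_1$, read in source order, is lexicographically least. The set of all points has $\delta=4$. Splitting it canonically and recursively gives an ordered binary tree whose leaves are the points.

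Each interval of an internal node is a concatenation of intervals of its two children. Record this by a word over $\{1,2\}$ that names the child supplying each piece. Label the node with the list of these words for its source intervals and the list for its target intervals. Only finitely many labels occur. We call the labelled tree the *code* of $\pi$.

**Lemma 3.** *A code determines its permutation. The codes of the nonempty members of $\mathcal C$ are recognized by a fixed deterministic bottom-up tree automaton $A$.*

*Proof.* Call a labelled tree *consistent* if it meets three local conditions in each of the two orders:

- the root has one word;
- each word is nonempty and has no two equal adjacent letters;
- the letter $i$ occurs at a node as often as child $i$ has words, a leaf counting as one.

In a consistent tree, replace the $j$th occurrence of $i$ by the $j$th interval of child $i$, working upwards. This defines two orders on the leaves, and the words describe the intervals of each node. Applied to a code, it recovers the permutation.

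To compare two leaves, follow the index of the interval containing each one up to their lowest common ancestor. This is a finite-state computation along two paths, so both orders are MSO-definable in the tree. The condition $\delta(Y)\le B$ and the lexicographic comparison of sets are expressible from the orders. Thus one MSO sentence says that the tree is consistent, that its permutation is in $\mathcal C$, and that every split is canonical. An MSO-definable set of finite labelled trees is recognized by a tree automaton (Thatcher and Wright, 1968). ∎

#### 4.2.2 Computing $\bar K_{\mathcal C}$

We use the following result of Arenas et al. (2021).

**Fact 1.** *Given a nondeterministic automaton on labelled binary trees and an integer $N$ in unary, the number of accepted trees with $N$ nodes has an FPRAS.*

Let $n$ be the largest string length. A rule without wildcards matches both pairs exactly when the pairs are equal and the rule spells them. For the other rules, fix the number $m\geq1$ of wildcards and the two constant strings that precede the first wildcard in $\beta_s$ and in $\beta_t$. These must be common prefixes of $s_1,s_2$ and of $t_1,t_2$ respectively. Remove them from the four strings.

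The rest of a rule is described uniquely by the code of $\pi(r)$, with each leaf labelled by a pair $(c,d)$. Here $c$ and $d$ are the maximal constant strings following that wildcard in $\beta_s$ and $\beta_t$. They are possibly empty substrings of $s_1$ and $t_1$, so $O(n^4)$ leaf labels suffice.

Build a nondeterministic automaton $A'$ on these trees. A state consists of a state of $A$, a span in each of $s_1,s_2$ for every source interval, and a span in each of $t_1,t_2$ for every target interval. The first component follows $A$. The spans obey three conditions.

- At a leaf labelled $(c,d)$, they spell $xc$ in $s_1$, $xd$ in $t_1$, $yc$ in $s_2$ and $yd$ in $t_2$, for some nonempty $x,y$.
- At an internal node, each span is the concatenation of adjacent spans of the children, as prescribed by the label.
- In an accepting state, $A$ accepts and the spans are the four whole strings.

The accepted trees with $2m-1$ nodes correspond one-to-one to the rules being counted, so Fact 1 approximates their number. The accepting runs correspond one-to-one to such rules together with a substitution for each pair. Runs can be counted exactly by dynamic programming over states and tree sizes.

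#### 4.2.3 Computing $K_{\mathcal C}$

Algorithm 1 evaluates Eq. (2). Counting accepting runs in line 6 instead gives $K_{\mathcal C}^{\rm conv}$ exactly.

```
Algorithm 1: Approximating K_C
Input: pairs (s1,t1), (s2,t2), relative error ε
1  result = 0
2  for each quadruple of substrings s1', t1', s2', t2' do
3      if (s1',t1') = (s2',t2') then result += 1
4      for each m ≤ n and each choice of constant prefixes do
5          build A'
6          estimate the number T of accepted trees with 2m-1 nodes
7          result += λ^(2m) · T
8  return result
```

### 4.3 Time Complexity

The automaton $A'$ has $O(n^{2B})$ states and polynomial size. Line 6 is executed polynomially often. By taking medians of repeated estimates, all its values have relative error at most $\varepsilon$ with probability at least $3/4$. The terms are nonnegative, so their sum has the same accuracy.

For matching, take a new character $\sharp$. The rule $r$ matches $(s,t)$ exactly when the pattern $\beta_s\sharp\beta_t$ matches $s\sharp t$. The graph that joins consecutive positions of this pattern, and the two occurrences of each wildcard, has treewidth $O(w+1)$. Such patterns can be matched in polynomial time (Reidenbach and Schmid, 2014). This proves Theorem 1(a).

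The approximation in (a) cannot in general be made exact.

**Theorem 2.** *For the monotone class and $\lambda=1$, computing $K_{\mathcal C}$ is #P-hard under Turing reductions.*

*Proof.* Take a graph on $\{1,\dots,h\}$ with edges $e_1,\dots,e_q$, $q\ge1$. For an edge $e$, let $P_e=a_1^{j_1}\cdots a_h^{j_h}$, with $j_i=2$ if $i\in e$ and $j_i=3$ otherwise. Using distinct characters, set

$$s_1=t_1=\sharp P_{e_1}\sharp\cdots\sharp P_{e_q}\sharp,\qquad s_2=b\Big(\prod_i a_iu_iv_i\Big)c,\qquad t_2=b\Big(\prod_i u_iv_ia_i\Big)c .$$

Consider a monotone rule matching both pairs. The characters $b,c,u_i,v_i$ are absent from $s_1$, so they lie in wildcards. Each $a_i$ changes its order with $u_i$, so it is a constant. The rule therefore has the form

$$(x\,a_1Y_1\cdots a_hY_h\,z,\;\; x\,Y_1a_1\cdots Y_ha_h\,z),$$

where $x,z$ are wildcards and each $Y_i$ consists of one or two wildcards. All $2^h$ such rules match $(s_2,t_2)$.

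Let $T$ be the set of indices $i$ for which $Y_i$ has two wildcards. A match with $(s_1,s_1)$ forces $a_iY_i=Y_ia_i$, so $Y_i$ spells a power of $a_i$. Hence the rule matches exactly when $T$ is disjoint from some edge. Thus $2^h-\bar K_{\mathcal C}$ is the number of vertex covers, which is #P-hard to compute (Valiant, 1979). Apply Lemma 1. ∎

## 5 Lower Bound

Suppose that the patterns $pUq$ and $pVq$, where $p,q$ are wildcards, both spell a string $W$. Then $U$ and $V$ spell the same substring of $W$. If $W$ lists the tuples of a relation, this can enforce a constraint. We generalize the device to closed trails, and then connect many trails together.

### 5.1 Transformation of Problem

A *trail* will mean a closed directed walk in $G_\pi$ that avoids the root and repeats no arc. At a point, it goes *straight* if it enters and leaves on arcs of the same type. Otherwise it *turns*. A *contact from $Z$ to $Z'$* is a point that $Z$ passes straight on source arcs and $Z'$ passes straight on target arcs.

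A *network* is a loopless digraph drawn in the plane without crossings. A *realization* in $\pi$ assigns pairwise arc-disjoint trails $Z_v$ to its vertices and distinct points to its arcs, subject to two conditions:

- the point of an arc $(u,v)$ is a contact from $Z_u$ to $Z_v$;
- each $Z_v$ meets the points of the arcs at $v$ in their counterclockwise order around $v$.

An *immersion* maps vertices to distinct vertices and arcs to arc-disjoint directed paths with the corresponding ends. The *$h$-swirl* is an $h\times h$ array of clockwise 4-cycles in the plane, in which neighbouring cycles share one vertex. The next result is due to Johnson (2002) and Cavallaro et al. (2024); see Cavallaro et al. (2025, Theorem 4.6).

**Fact 2.** *For every $h$ there is a $w$ such that the $h$-swirl has an immersion in every Eulerian digraph of maximum degree four and treewidth at least $w$.*

**Lemma 4.** *Every network has a realization in every permutation of sufficiently large treewidth.*

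*Proof.* Colour the faces of the square lattice like a chessboard. Orient its edges so that black faces run clockwise and white faces counterclockwise. Every finite part of this lattice lies in a swirl. By Fact 2, we may assume that an arbitrarily large part is immersed in $G_\pi$. At most four of the paths meet the root, so we can pass to a large part whose image avoids it. Each face now maps to a trail.

At a lattice vertex, the two black faces pair the incoming arcs with the outgoing arcs in one way. The two white faces pair them in the other way. In $G_\pi$, exactly one of these two pairings goes straight. Call the vertex *good* for that colour. Its image is then a contact from one face of that colour to the other.

Divide a $q^2\times q^2$ array of lattice vertices into cells of size $q\times q$. Either every cell has a vertex good for black, or some cell has only vertices good for white. In the first case keep the whole array and the black faces. In the second keep that cell and the white faces. Rescale the kept region to the unit square.

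The kept faces, adjacent when they share a lattice vertex, form a square grid $\Gamma$ of mesh $O(1/q)$. The edges of $\Gamma$ are the lattice vertices. There is a good edge within distance $O(1/q)$ of every location, and each good edge is directed as a contact.

Draw the network in the unit square with polygonal arcs, using its mirror image if the kept colour is black. Choose disjoint small discs around its vertices and around an interior point of each arc. Join them by disjoint thin corridors along the arcs. Now take $q$ large in terms of this drawing.

The disc of each arc contains a good edge near its centre. Join the tail and the head of that edge, by disjoint paths of $\Gamma$ inside the disc, to the corridors leading to the tail and the head of the arc. This is possible for either direction of the edge, using an S-shaped bend if necessary. Continue the paths along the corridors, and connect them into a tree inside each vertex disc. We obtain disjoint trees $T_v$ in $\Gamma$ and, for each arc $(u,v)$, a good edge from $T_u$ to $T_v$. These edges surround each tree in the drawn order.

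Merge the faces of $T_v$ by switching to the other pairing at each edge of $T_v$. Since $T_v$ is a tree, this gives a single closed walk around it, clockwise for black and counterclockwise for white. The pairings at the chosen good edges are unchanged. The images of these walks are the required trails. ∎

### 5.2 Constructing the Rule

We reduce from the following *grid problem*. The input is a finite set $\Delta$ and a nonempty relation $Q_e\subseteq\Delta^2$ for each edge $e=uv$ of the $k\times k$ grid, $k\ge2$. The question is whether some assignment $f$ satisfies $(f(u),f(v))\in Q_e$ for every edge. This contains Grid Tiling, and so is W[1]-hard with parameter $k$ (Cygan et al., 2015, Chapter 14).

**The network.** Double every edge of the grid, giving both copies the same relation. All degrees are now even. Call the two sides of the bipartition *first* and *second*, and write each edge as $e=uv$ with $u$ on the first side.

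Place a network vertex $e$ at the midpoint of each edge. Around each grid vertex, join the midpoints of consecutive edges into a directed cycle. Direct it clockwise for a vertex on the first side and counterclockwise otherwise. Call these arcs *links*. Label the links of each cycle alternately *left* and *right*.

At $e=uv$, let $y_u,y_v$ be the outgoing links and $y'_u,y'_v$ the incoming ones. Their counterclockwise order is $y_u,y_v,y'_v,y'_u$. Take four new *private* characters $a_e,b_e,c_e,d_e$. Treating links as wildcards, start from

$$U_e=a_e\,y_u\,b_e\,c_e\,y_v\,d_e,\qquad V_e=a_e\,y'_u\,b_e\,c_e\,y'_v\,d_e .$$

In these patterns, keep a private character as a constant if it immediately precedes a left link or immediately follows a right link. We say that this constant is *attached* to the link. Replace every other occurrence of a private character by a new wildcard, called a *pin* for that character. From now on $U_e,V_e$ denote the resulting patterns. Consecutive links have opposite labels, so

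> **(P)** each private character of $e$ is a constant in exactly one of $U_e$ and $V_e$.

For each pin add an arc between $e$ and a new vertex of degree one. It leaves $e$ if the pin is in $U_e$, and enters $e$ otherwise. Place these arcs so that the counterclockwise order around $e$ lists the wildcards of $U_e$ from left to right and then those of $V_e$ from right to left.

**The permutation.** Let $\mathcal C$ have unbounded treewidth. By Lemma 4, some $\pi\in\mathcal C$ realizes this network. Membership in $\mathcal C$ is decidable, so exhaustive search finds a realization in time depending only on $k$. Identify links and pins with their points, and discard the trails of the degree-one vertices.

A *corner* is a point at which some remaining trail $Z_e$ turns. No trail goes straight through a corner, since the two other arcs there also form a turn. Let $\sigma\in\mathcal C$ be the subpermutation consisting of the corners, links and pins.

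The corners cut each of the two orders into *gaps*, including one at each end. A trail that enters a gap runs through all of it. The gap is *owned* by $e$ if $Z_e$ runs through it, and *free* if no remaining trail does. Each trail alternately crosses a source gap from left to right and a target gap from right to left. A turn from source to target therefore uses the two gaps on the left of the corner. A turn from target to source uses the two on its right. Hence

> **(G)** the source gap and the target gap on the left of a corner have the same owner or are both free, and likewise on the right.

The two gaps containing a link have different owners. A pin lies in one owned gap and one free gap.

**The strings.** Give every gap a *pattern* and a *text*. The pattern of an owned gap lists its links and pins in order, each link with its attached constant. The constants are those of $U_e$ in a source gap and those of $V_e$ in a target gap. The text of every gap owned by $e$ is the *window*

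$$W_e=\prod_{(\alpha,\alpha')\in Q_e} a_e\,\alpha\,b_e\,c_e\,\alpha'\,d_e ,$$

whose factors we call *items*. For a free gap containing pins $z_1,\dots,z_j$ for the characters $g_1,\dots,g_j$, where $j\ge0$, the pattern and the text are

$$\sharp_0z_1\sharp_1\cdots z_j\sharp_j\qquad\text{and}\qquad \sharp_0g_1\sharp_1\cdots g_j\sharp_j .$$

The *separators* $\sharp_i$ are new characters for each gap.

Form $\beta_s$ by concatenating the source gap patterns, with a wildcard $p$ at each corner $p$. Form $s$ by concatenating the source gap texts, with a new *marker* character $\mu_p$ at each corner $p$. Form $\beta_t$ and $t$ from the target gaps in the same way, with the same corner wildcards and markers.

The rule $r_k=(\beta_s,\beta_t)$ has permutation $\sigma$, so it belongs to $R(\mathcal C)$. It does not depend on $\Delta$ or on the relations. The order of contacts in a realization gives

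> **(O)** starting from a suitable gap, $Z_e$ reads the pattern $U_e$ forwards in its source gaps, and after that reads $V_e$ backwards in its target gaps.

Gaps with empty patterns may occur anywhere along the way.

### 5.3 Matching the Rule

**Lemma 5.** *The rule $r_k$ matches $(s,t)$ if and only if the grid problem has a solution.*

*Proof.* Let $f$ be a solution. Substitute $f(u)$ for every link around $u$, and substitute each pin by its character. Then $U_e$ and $V_e$ spell the same item of $W_e$.

Follow $Z_e$ with a cursor in $W_e$, starting at the left end of this item. In a source gap, move right over the string spelled by the gap's pattern. In a target gap, move left over it. By (O), the cursor crosses the item and returns to its start.

For a corner $p$ whose left gaps are owned, let $\ell_p$ be the part of their window to the right of the cursor at that turn. If its right gaps are owned, let $\rho_p$ be the part of their window to the left of the cursor at that turn. For free gaps use the empty string. Substitute $\ell_p\mu_p\rho_p$ for $p$. Every gap owned by $e$, with left corner $p$ and right corner $p'$, then satisfies

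$$W_e=\rho_p\cdot(\text{the string spelled by the gap's pattern})\cdot\ell_{p'} . \tag{3}$$

The free gaps spell their texts as well, so the rule matches.

Conversely, consider any match. Each separator occurs once in the rule and once in $(s,t)$, so these occurrences correspond. Every pin therefore takes its intended character, and pins cover all private characters in free gaps. It follows that every private constant of $e$ is matched inside a window $W_e$. We proceed in four steps.

*Step 1: no link contains a marker.* Let $y$ be a left link from $e$ to $e'$, and suppose that $\mu_p$ is its first marker. In $s$, the link is preceded by a private constant of $e$. So the source gap on the left of $p$ is owned by $e$. In $t$, the same argument shows that the target gap on the left of $p$ is owned by $e'\ne e$. This contradicts (G). For a right link, use its last marker.

*Step 2: no wildcard contains two markers.* Otherwise it contains a substring $\mu_pX\mu_{p'}$ with no marker in $X$. This substring occurs in both $s$ and $t$, so $X$ has no separator. Thus $p,p'$ enclose a source gap and a target gap owned by the same $e$. The trail $Z_e$ runs through the first, returns through the second, and closes. So $X$ is the only window of $e$ in $s$, and it lies inside a wildcard. The two constants of $U_e$ then have nowhere to match.

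*Step 3: each corner contains its own marker.* Markers are not constants, and they lie in neither pins nor links. There are as many markers as corners. By Step 2, each corner wildcard contains exactly one, and the source order shows that $p$ contains $\mu_p$. Write its value as $\ell_p\mu_p\rho_p$. Then Eq. (3) holds for every owned gap.

*Step 4: the links give a solution.* A link is a nonempty common substring of two windows with different owners. It has no private character, so it is a single character of $\Delta$.

At each turn of $Z_e$, place a cursor in $W_e$. Its position is $|\rho_p|$ for a turn on the right of a corner $p$, and $|W_e|-|\ell_p|$ for a turn on the left. By Eq. (3) and (O), the cursor moves right across $U_e$, then left across $V_e$, and ends where it began. Hence both patterns spell the same substring of $W_e$. It has length six and begins with $a_e$, so it is an item.

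Thus $y_u$ and $y'_u$ have the same value, as do $y_v$ and $y'_v$, and the two values form a pair in $Q_e$. All links around a grid vertex therefore agree, and their values form a solution. ∎

The strings $s,t$ can be built in time polynomial in the input, times a computable function of $k$. This proves the matching statement of Theorem 1(b).

### 5.4 Computing the Kernel

To pass from one rule to the kernel, we must exclude all other rules, including generalizations of $r_k$. Let $(s^*,t^*)$ be obtained from $r_k$ by writing a new character for each wildcard.

**Lemma 6.** *No bijective rule other than $r_k$ matches both $(s,t)$ and $(s^*,t^*)$.*

*Proof.* Let $r$ match both pairs, and consider its match with $(s^*,t^*)$. By (P) and the choice of separators, each constant of $r_k$ occurs in only one of $s^*,t^*$. It must therefore be a constant of $r$. The new characters are absent from $(s,t)$, so they lie in wildcards of $r$. Hence $r=r_k$, unless some wildcard of $r$ covers several new characters.

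In that case two wildcards of $r_k$ are immediately adjacent, in the same order, in both patterns. We exclude each possibility.

- A pin stands between separators in one pattern.
- Two links are never adjacent.
- A link adjacent to a corner in both patterns contradicts (G), because the gaps of the link have different owners.
- Two adjacent corners enclose two gaps with empty patterns. These gaps are owned, and they make up a whole trail $Z_e$. But $U_e$ is not empty. ∎

By Lemmas 5 and 6,

$$\bar K_{\mathcal C}((s,t),(s^*,t^*))=\begin{cases}\lambda^{2m(r_k)}&\text{if the grid problem has a solution,}\\ 0&\text{otherwise.}\end{cases} \tag{4}$$

The convolution version of $\bar K_{\mathcal C}$ is positive in exactly the same cases. By Lemma 1, a polynomial-time algorithm for $K^{\rm conv}_{\mathcal C}$ would give FPT = W[1].

Now suppose that $K_{\mathcal C}$ has an FPRAS. Let $n=\max(|s|,|t|)$ and $g(k)=\sum_{r\in R(\mathcal C)} n_r(s^*,t^*)$. This sum is finite and computable from $k$. By Eq. (1), each of the 256 kernel values in Lemma 1 is at most $g(k)n^4$. Approximate all of them, with high probability, to relative error

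$$\varepsilon=\frac{\lambda^{2m(r_k)}}{600\,g(k)\,n^4}.$$

The error in their signed sum is less than $\lambda^{2m(r_k)}/2$, which separates the two cases of Eq. (4). This is a randomized fixed-parameter algorithm for the grid problem. The proof of Theorem 1 is complete. ∎

Since $r_k$ depends only on $k$, the obstruction also applies to methods that use no kernel.

**Corollary 1.** *Let $\mathcal C$ be a definable class of unbounded treewidth. Suppose that single rules of $R(\mathcal C)$, viewed as classifiers of string pairs, are PAC-learnable in polynomial time using any polynomially evaluable hypotheses. Then Grid Tiling has circuits of size $F(k)N^{O(1)}$ on inputs of size $N$, for some function $F$.*

*Proof.* Every concept in a polynomially learnable class is computed exactly by circuits of size polynomial in the input length and the size of the concept (Schapire, 1990). Apply this to $r_k$, and compose with the reduction of Lemma 5. ∎

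## 6 Conclusion

We have classified bijective string re-writing kernels with phrase wildcards, for all definable classes of reorderings and an unbounded vocabulary. Under the stated assumptions on W[1], bounded treewidth is exactly the condition for matching rules, for approximating the kernel, and for computing its convolution version in polynomial time. The polynomials have high degree, and we have not evaluated these kernels on data. Rules that copy a phrase are outside the classification, and their complexity remains to be determined.
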